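# Boole's Map in iMuon: A Pólya Threshold for Spectral Optimization on the Fixed-Rank Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic Muon (iMuon) updates a low-rank matrix $X=BA$ in closed form and independently of the factorization. Under retraction smoothness, its best iterate approaches stationarity at the conditioning-free rate $O(1/\sqrt T)$. However, no nonconstant convex loss satisfies that assumption. We determine how much of the guarantee survives on $\frac12\|X-Y\|_F^2$. Our starting observation is that every singular mode orthogonal to the target evolves exactly by Boole's map $u\mapsto u-\eta/u$. The number of such modes plays the role of the dimension in Pólya's theorem on random walks. With one mode, the rate holds. With two, it holds with probability tending to exactly $1/2$. With three or more, no step-size schedule gives any rate, even for the best iterate. In particular, in every rank $r\ge3$ and for every schedule, iMuon fails to minimize $\frac12\|X\|_F^2$ from almost every initial point. For large rank, we give an initial distribution from which no schedule reduces the stationarity measure by even one percent, except with exponentially small probability.

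## 1. Introduction

Several optimizers for low-rank adaptation (LoRA) share one basic step. Each factor gradient is whitened by the Gram matrix of the other factor, replaced by its polar factor, and mapped back. Li et al. [1] derive this step, called iMuon, as a linear maximization oracle (LMO) for an intrinsic spectral norm. With moment accumulation removed, LoRA-Muon [2] and LoRA-RITE [3] reduce to the same step [4]. Li et al. also prove an $O(\sqrt{Lr/T})$ best-iterate rate with step sizes fixed in advance. They conclude that neither factor conditioning nor runtime rescaling has to be considered.

However, their constant $L$ measures smoothness along the factor update, and for nonconstant convex losses it is infinite (Proposition 3.1). This leaves two questions.

- **(Q1) Ordinary smoothness.** Does some best-iterate guarantee hold for losses with a Lipschitz gradient? Occasional bad steps would not rule this out, since one good iterate is enough.
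- **(Q2) Schedules and random initialization.** If the guarantee fails, can smaller steps, another schedule, or a random initial point restore it?

Earlier work gives only partial evidence. Gram preconditioning is known to behave erratically when the rank is over-specified [5]. Yet on our example, the Frobenius-norm version of iMuon has the same preconditioner and attains the best-iterate rate in every rank (Remark 5.3).

In this paper, we answer both questions negatively and locate the exact point of failure. Our main contributions are:

- **An exact reduction (Section 3).** Singular modes orthogonal to the target follow uncoupled copies of Boole's map, for arbitrary step sizes.
- **A lower bound for every schedule (Section 4.1).** With $k\ge3$ such modes, the probability of ever reaching accuracy $\epsilon$ tends to zero with $\epsilon$, uniformly over schedules. For Cauchy initialization its sharp order is $\epsilon^{k/2-1}$. For large $k$, essentially no progress need be possible.
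- **The critical case (Section 4.2).** For $k=2$, we compute the limiting probability of each rate up to $T^{-1/2}$ under both schedules of [1], and the optimum over non-increasing schedules.
- **Consequences for variants (Section 5).** Step sizes computed from the current iterate solve the example in $k$ steps. With weight decay instead, at least order $\epsilon^{-r/2}$ steps are needed.

## 2. Background and related work

We recall the algorithm (Section 2.1), related analyses (Section 2.2), and the classical theory of Boole's map (Section 2.3).

### 2.1. iMuon on the fixed-rank manifold

Let $\mathcal M_r$ be the set of $m\times n$ matrices of rank $r$. For a compact SVD $M=U\Sigma V^\top$, put $\operatorname{Ortho}(M)=UV^\top$, with $\operatorname{Ortho}(0)=0$. At $X=BA\in\mathcal M_r$, with $G=\nabla f(X)$, define
$$H_B=GA^\top(AA^\top)^{-1/2},\qquad H_A=(B^\top B)^{-1/2}B^\top G.$$
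The iMuon step [1, Corollary 4.1 and Appendix F.3] is
$$B_+=B-\eta\operatorname{Ortho}(H_B)(AA^\top)^{-1/2},\qquad A_+=A-\eta(B^\top B)^{-1/2}\operatorname{Ortho}(H_A),\tag{1}$$
where the LMO radius is absorbed into $\eta$. Stationarity is measured by the dual intrinsic norm
$$\Gamma=\|H_B\|_*+\|H_A\|_*.$$
We write $\Gamma_t$ for its value at iterate $t$. A run ends if it leaves $\mathcal M_r$, and we set $\Gamma_t=\infty$ from then on.

A *schedule* is any sequence $\eta_t>0$ fixed before the initial point is drawn. It may depend on the loss, the initial distribution, the accuracy and the horizon $T$. Put $S_t=\sum_{s<t}\eta_s$. Theorem 5.3 of [1] treats the *constant schedule* $\eta_t=c/\sqrt T$ and the *decaying schedule* $\eta_t=c/\sqrt{t+1}$. It bounds $\min_{t\le T}\Gamma_t$ by $O(1/\sqrt T)$ and $O(\log T/\sqrt T)$, respectively.

### 2.2. Over-parameterization and Muon dynamics

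**Preconditioned factorization.** Zhang, Fattahi and Zhang [5] observe that Scaled GD can become unstable under over-parameterization, and they damp its preconditioner. Levin, Kileel and Boumal [6] exhibit a different failure near rank deficiency, in which a stationarity measure tends to zero at a nonstationary limit. In our example the measure itself stays away from zero.

**Euclidean and factor-wise Muon.** Gonon, Muşat and Boumal [7] study Euclidean Muon on the isotropic quadratic. They find an error floor that vanishes with the step size. Factor-wise Muon on matrix factorization is analyzed in [8, 9]. We use the same test problem and the familiar device of aligned singular modes. Our obstruction persists however small the steps are.

### 2.3. Boole's map

The map $u\mapsto u-1/u$ preserves Lebesgue measure and is ergodic [10]. It sends Cauchy laws to Cauchy laws [11], and Aaronson [12] derives its return behavior from its action on the upper half-plane. For a single fixed step size, the transience of three copies follows quickly from these classical facts. Last-exit decompositions and logarithmic hitting laws are likewise standard for planar random walks and Brownian motion [13, 14].

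To our knowledge, the connection with iMuon is new, as are the bounds uniform over schedules and the critical laws for varying steps. We prove the facts about Boole's map that we use.

## 3. The surplus dynamics

### 3.1. The scope of retraction smoothness

For the factor update, Assumption 5.2 of [1] requires
$$f\big((B+\dot B)(A+\dot A)\big)\le f(X)+\langle\nabla f(X),\dot BA+B\dot A\rangle+\tfrac L2\big(\|\dot BA\|_F^2+\|B\dot A\|_F^2\big)\tag{2}$$
for all full-rank $(B,A)$ and all $(\dot B,\dot A)$.

**Proposition 3.1 (Scope of the assumption).** *If $f\in C^1(\mathbb R^{m\times n})$ satisfies (2), then $f\le f(0)$ on $\mathcal M_r$. If $f$ is also convex, it is constant.*

Appendix B.1 contains the proof. Our results are therefore consistent with the theorem of [1]. They show that its hypothesis cannot be replaced by ordinary smoothness, even with strong convexity added.

### 3.2. Exact reduction

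From now on, $f(X)=\frac12\|X-Y\|_F^2$.

**Definition 3.2.** A point $X_0\in\mathcal M_r$ has $k$ *surplus modes* if
$$X_0=W_0+P\operatorname{diag}(u_0)^2Q^\top,\qquad P^\top W_0=P^\top Y=0,\qquad W_0Q=YQ=0,$$
where $P$ and $Q$ each have $k$ orthonormal columns and $u_0\in\mathbb R^k$ has no zero entry. The point is *matched* if $W_0=Y$.

When $Y=0$, every point of $\mathcal M_r$ is matched with $k=r$. If the factors then have a joint density, so do the singular values, since the map from factors to singular values is a submersion off a null set.

**Proposition 3.3 (Boole dynamics).** *Let $X_0$ have $k$ surplus modes, and define coordinatewise*
$$u_{t+1}=u_t-\eta_t/u_t.\tag{3}$$
*For every factorization of $X_0$, and as long as the run lasts, $X_t=W_t+P\operatorname{diag}(u_t)^2Q^\top$ with $P^\top W_t=0$ and $W_tQ=0$. Moreover,*
$$\Gamma_t\ge2\|u_t\|^2.$$
*For a matched start, $W_t=Y$ and equality holds. In that case, for each schedule, the run lasts forever for almost every $u_0$.*

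Appendix B.2 contains the proof. A surplus singular value $\sigma=u^2$ thus obeys
$$\sigma_+=\sigma-2\eta+\eta^2/\sigma.\tag{4}$$
The last term is the product of the two factor updates. The singular value descends steadily to order $\eta$ and is then thrown back, sometimes very far. A small $\Gamma_t$ requires all $k$ modes to be near zero at the same time.

### 3.3. Exact law of the iterates

For $v>0$, let $\mu_v$ be the law of $\sqrt v\,(C_1,\dots,C_k)$, where the $C_i$ are independent standard Cauchy variables. The following lemma is classical [10–12], and Appendix B.3 gives a short proof.

**Lemma 3.4.** *The map $u_0\mapsto u_t$ preserves Lebesgue measure. If $u_0\sim\mu_{v_0}$, then $u_t\sim\mu_{v_t}$, where*
$$v_{t+1}=v_t+2\eta_t+\eta_t^2/v_t.\tag{5}$$

So although each singular value moves down by about $2\eta_t$ on most steps, its median moves up by at least $2\eta_t$ on every step.

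## 4. Non-convergence and sharp rates

Table 1 summarizes this section.

| Surplus modes | Best iterate, constant schedule | Steps to reach $\Gamma_t\le\epsilon$ with probability $1-p$ |
|---|---|---|
| $k=1$ | $O(1/\sqrt T)$ | $O(1/\epsilon)$ |
| $k=2$ | at most $C/\sqrt T$ with probability tending to $1/2$ | $\epsilon^{-1/p+o(1)}$ for the best non-increasing schedule |
| $k\ge3$ | bounded away from $0$ in probability | impossible for every schedule once $\epsilon$ is small |

*Table 1. Matched starts in which $u_0$ has a fixed density, with $0<p<1$ fixed.*

### 4.1. Three or more surplus modes

**Theorem 4.1 (Transience for every schedule).** *Let $X_0$ have $k\ge3$ surplus modes.*

*(i) If $u_0\sim\mu_1$, then for every schedule and every $\epsilon>0$,*
$$\mathbb P(\Gamma_t\le2k\epsilon\text{ for some }t\ge0)\le9\,(4\epsilon)^{k/2-1}.$$
*If $u_0$ has any fixed density, this probability tends to $0$ as $\epsilon\to0$, uniformly over schedules.*

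*(ii) Fix a schedule with $S_t\to\infty$. For almost every $u_0$, we have $\Gamma_t\ge S_t/(\log_2S_t)^3$ for all large $t$.*

*(iii) The exponent in (i) is sharp. For a matched start with $u_0\sim\mu_1$ and a fixed step $\eta\le\epsilon\le1$, the probability is at least $c_k\epsilon^{k/2-1}$, where $c_k>0$ depends only on $k$.*

Appendix B.4 contains the proof. By (i), for any $\epsilon_T\to0$ and any horizon-dependent schedules,
$$\mathbb P\Big(\min_{t\le T}\Gamma_t\le\epsilon_T\Big)\to0.$$
By (ii), the decaying schedule makes $\Gamma_t$ grow at least like $\sqrt t/\log^3t$.

For $Y=0$, these statements cover almost every initial point in every rank $r\ge3$. Nonzero targets can also be treated without choosing singular vectors that depend on the target.

**Corollary 4.2 (One initialization for all low-rank targets).** *Let $r=3q$ and*
$$X_0=U\operatorname{diag}(s_1I_q,s_2I_q,s_3I_q)V^\top,$$
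*where $U,V$ are arbitrary matrices with orthonormal columns. Fix a schedule. For almost every $s\in(0,\infty)^3$, there is $\delta>0$ such that $\inf_t\Gamma_t\ge\delta$ for every target $Y$ of rank less than $q/2$.*

The condition number of $X_0$ can be arbitrarily close to one. Our next result shows that in large rank even a constant-factor improvement can be out of reach.

**Theorem 4.3 (No progress in large rank).** *Let $k\ge3$ and $u_0\sim N(0,I_k)$. For every schedule and every $\delta\in(0,1)$,*
$$\mathbb P\big(\Gamma_t\le2k(1-\delta)\text{ for some }t\ge0\big)\le\frac{152}{\delta}\,e^{-k\delta^2/16}.$$
*In particular, for matched starts, $\inf_t\Gamma_t/\Gamma_0\to1$ in probability as $k\to\infty$, uniformly over schedules.*

Both results are proved in Appendix B.5. The limit $1$ is the largest possible, since the infimum includes $t=0$.

### 4.2. Two surplus modes

With two modes, the exponent of the convergence rate remains random in the limit. The probabilities below depend neither on the initial density nor on the constants $c$ and $C$.

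**Theorem 4.4 (Critical case).** *Consider a matched start with $k=2$ in which $u_0$ has a fixed density. Fix $C>0$ and $\gamma\in(0,1)$, and put*
$$p_T=\mathbb P\Big(\min_{t\le T}\Gamma_t\le CT^{-\gamma}\Big).$$

*(i) For the constant schedule and $\gamma\le\frac12$, we have $p_T\to\dfrac1{1+2\gamma}$.*

*(ii) For the decaying schedule and $\gamma\le\frac12$, we have $p_T\to\dfrac{1-2\gamma}{1+2\gamma}$.*

*(iii) For any non-increasing schedules, possibly depending on $T$, we have $\limsup_Tp_T\le1-\gamma$. The choice $\eta_t=T^{-\gamma}$ gives $p_T\to1-\gamma$.*

Appendix B.6 contains the proof. By (i), an $O(1/\sqrt T)$ bound as in [1] holds on asymptotically half of the runs, whatever its constant. Letting $\gamma\uparrow\frac12$ in (ii) shows that the $O(\log T/\sqrt T)$ bound for the decaying schedule holds with probability tending to zero. Letting $\gamma\downarrow0$ shows that $\inf_t\Gamma_t=0$ almost surely for that schedule. Hence the threshold $k=3$ in Theorem 4.1 is exact.

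### 4.3. One surplus mode and the last iterate

**Theorem 4.5.** *(i) For a matched start with $k=1$ and a fixed step $\eta$, we have $\min_{t\le T}\Gamma_t\le2\eta$ whenever $T\eta\ge u_0^2$.*

*(ii) Let $k\ge1$, and let $u_0$ have a fixed density. Under the constant or the decaying schedule, $u_T/\sqrt{2S_T}$ converges in distribution to $\mu_1$. For matched starts, it follows that*
$$\Gamma_T/(4S_T)\ \Rightarrow\ C_1^2+\dots+C_k^2.$$

Appendix B.7 contains the proof. Algorithm 1 of [1] returns the last iterate. One surplus mode already gives that iterate a singular value of order $\sqrt T$.

## 5. Variants of the update

The lower bounds concern steps fixed in advance, and some such restriction is necessary.

**Proposition 5.1 (Runtime rescaling).** *For every matched start and every $\epsilon>0$, at most $k$ steps of (1), with step sizes computed from the current surplus singular values, give $\Gamma_t\le\epsilon$.*

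The construction imitates the finite termination of optimally scaled Newton iterations for the polar factor [15, Chapter 8].

We next add weight decay with parameter $\lambda>0$. In (1), replace the leading terms $B,A$ by $\alpha B,\alpha A$, and replace $\eta$ by $\beta$. Factor-wise decay has $\alpha=1-\lambda\eta$ and $\beta=\eta$. In our normalization, the split decay of [2] has $\alpha=\sqrt{1-2\lambda\eta}$ and $\beta=\eta/\alpha$.

**Proposition 5.2 (Weight decay).** *Let $Y=0$ and $u_0\sim\mu_{1/\lambda}$. Under either decay rule and any schedule with $\alpha>0$ at every step,*
$$\mathbb P\Big(\min_{t\le T}\Gamma_t\le2r\epsilon\Big)\le(T+1)(2\lambda\epsilon)^{r/2}.$$

Both propositions are proved in Appendix B.8.

**Remark 5.3 (Source of the failure).** Take $Y=0$. Changing any one of three ingredients removes the obstruction.

- *The spectral norm.* The Frobenius instance of [1] gives $X_+=(1-\eta/\|X\|_F)^2X$. The single number $\|X\|_F$ then obeys (4), so the case $k=1$ applies in every rank.
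- *Whitening.* Factor-wise Muon with $B=U\operatorname{diag}(u)$ and $A=\operatorname{diag}(u)V^\top$ gives $u_+=u-\eta\operatorname{sign}(u)$.
- *Simultaneous updates.* Updating only one factor in (1) gives $\sigma_+=|\sigma-\eta|$.

## 6. Conclusion

We solved the dynamics of iMuon on the surplus modes of a quadratic loss. Its best-iterate rate survives one surplus mode, holds on half of the runs with two, and fails for every schedule with three. Invariance under refactorization therefore does not remove the need for a safeguard near rank deficiency. Any guarantee that covers all smooth losses must use iterate-dependent step sizes or modify the update. Appendix A lists what these results leave open.

## Appendix A. Limitations

We analyze the momentum-free update (1) with exact arithmetic, exact polar factors and undamped Gram matrices, as in Theorem 5.3 of [1]. Momentum, damping, truncated Newton–Schulz iterations and other retractions change the dynamics. We make no claim about these variants or about the experiments in [1, 2].

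The reduction uses the isotropy of the loss. For $Y\ne0$ it also requires surplus modes, which Corollary 4.2 provides but a generic initial point does not have. We do not determine the generic behavior in that case. We also leave open whether Theorem 4.4(iii) holds for non-monotone schedules.

## Appendix B. Proofs of Main Results

### B.1. Proof of Proposition 3.1

Fix $X=BA\in\mathcal M_r$. Apply (2) at $(sB,sA)$ in the direction $(1-s)(B,A)$. This gives
$$f(X)\le f(s^2X)+2s(1-s)\langle\nabla f(s^2X),X\rangle+Ls^2(1-s)^2\|X\|_F^2.$$
Letting $s\downarrow0$ yields $f(X)\le f(0)$. By continuity, this also holds for all rank-one matrices, whose convex hull is the whole space. A convex $f$ is therefore bounded above on $\mathbb R^{m\times n}$, and hence constant. ∎

### B.2. Proof of Proposition 3.3

*Step 1: The update of the product.* Let $X=U\Sigma V^\top$ be a compact SVD. Any factorization has the form $B=UM$, $A=NV^\top$ with $MN=\Sigma$. The matrix $\Omega=N^\top(NN^\top)^{-1/2}$ is orthogonal, and
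$$H_B=GV\Omega,\qquad \Omega(NN^\top)^{-1/2}=N^{-1}.$$
Thus $B_+=(U\Sigma-\eta\operatorname{Ortho}(GV))N^{-1}$. In the same way, $A_+=M^{-1}(\Sigma V^\top-\eta\operatorname{Ortho}(U^\top G))$. Therefore
$$X_+=\big(U\Sigma-\eta\operatorname{Ortho}(GV)\big)\Sigma^{-1}\big(\Sigma V^\top-\eta\operatorname{Ortho}(U^\top G)\big),\qquad\Gamma=\|GV\|_*+\|U^\top G\|_*.\tag{6}$$

*Step 2: Separating the surplus modes.* Suppose $X=W+PDQ^\top$ as in Definition 3.2, with $D=\operatorname{diag}(u)^2$. Let $W=U'\Sigma'V'^\top$ be a compact SVD, and take $U=[P,U']$ and $V=[Q,V']$.

Then $GV=[PD,\,(W-Y)V']$, and the two blocks have orthogonal column spaces. Hence $\operatorname{Ortho}(GV)=[P,O_1]$, where $O_1=\operatorname{Ortho}((W-Y)V')$ satisfies $P^\top O_1=0$. Likewise, $\operatorname{Ortho}(U^\top G)$ has row blocks $Q^\top$ and $O_2$, with $O_2Q=0$. By (6),
$$X_+=P(D-\eta I)^2D^{-1}Q^\top+(U'\Sigma'-\eta O_1)\Sigma'^{-1}(\Sigma'V'^\top-\eta O_2).$$
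The first term is $P\operatorname{diag}(u-\eta/u)^2Q^\top$. The second term, $W_+$, satisfies $P^\top W_+=0$ and $W_+Q=0$. Also,
$$\Gamma=2\operatorname{tr}D+\|(W-Y)V'\|_*+\|U'^\top(W-Y)\|_*\ge2\|u\|^2.$$

*Step 3: Matched starts.* If $W=Y$, then $O_1=0$ and $O_2=0$. So $W_+=Y$ and $\Gamma=2\|u\|^2$. The run can end only when a coordinate of $u_t$ vanishes. Each scalar map in (3) is two-to-one, so this excludes only countably many values of each coordinate of $u_0$. ∎

### B.3. Proof of Lemma 3.4, and basic estimates

Let $b(z)=z-\eta/z$. It maps the upper half-plane $\mathbb H$ into itself, with $\operatorname{Im}b(z)\ge\operatorname{Im}z$. For real $y$, the equation $b(u)=y$ has two real roots $u_\pm$, and $b'(u_\pm)>0$. Partial fractions give
$$\frac1{y-b(z)}=\sum_\pm\frac1{b'(u_\pm)}\cdot\frac1{u_\pm-z}.\tag{7}$$
Multiplying by $-z$ and letting $z\to\infty$ gives $\sum_\pm1/b'(u_\pm)=1$. Thus $b$ preserves Lebesgue measure.

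For $z\in\mathbb H$, let $\mathsf C(z)$ be the Cauchy law with density $\pi^{-1}\operatorname{Im}\frac1{u-z}$. The imaginary part of (7) says that $b$ sends $\mathsf C(z)$ to $\mathsf C(b(z))$. Taking $z=i\sqrt v$ gives (5). Products and compositions complete the proof. ∎

In the remaining proofs, $|E|$ denotes Lebesgue measure, and
$$x_t=\|u_t\|^2/k,\qquad K=\{u\in\mathbb R^k:\|u\|^2\le k\epsilon\}.$$
Thus $\Gamma_t\ge2kx_t$, with equality for matched starts. We use three estimates. First, if all steps are at most $\bar\eta$, then (5) gives
$$v_0+2S_t\le v_t\le\Big(1+\frac{\bar\eta}{2v_0}\Big)(v_0+2S_t).\tag{8}$$
The lower bound holds for all schedules.

Second, $\mu_v$ has density $\pi^{-k}v^{-k/2}\prod_i(1+u_i^2/v)^{-1}$, and $|K|\le(2\pi e\epsilon)^{k/2}$. Hence, for measurable $E\subseteq K$,
$$e^{-k\epsilon/v}|E|\le\pi^kv^{k/2}\mu_v(E)\le|E|,\qquad\mu_v(K)\le(2\epsilon/v)^{k/2}.\tag{9}$$

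Third, (4) limits the speed of descent:
$$x_s\le x_t+2(S_t-S_s)\qquad(s\le t).\tag{10}$$

Finally, any law $\nu$ with a density is absolutely continuous with respect to $\mu_1$. So $\mu_1(E_j)\to0$ implies $\nu(E_j)\to0$ for any sequence of events $E_j$.

### B.4. Proof of Theorem 4.1

**Lemma B.1.** *Let $k\ge3$ and $u_0\sim\mu_1$. For every schedule and every $\rho\ge0$,*
$$\mathbb P(x_t\le\epsilon\text{ for some }t\text{ with }2S_t\ge\rho)\le9\Big(\frac{4\epsilon}{1+\rho}\Big)^{k/2-1}.$$

*Proof.* Put $\theta=\epsilon/(1+\rho)$. We may assume $4\theta\le1$. For $j\ge0$, group together the indices $t$ with
$$2S_t\in[\rho+j\epsilon,\ \rho+(j+1)\epsilon).$$
If $x_t\le\epsilon$ for an index in group $j$, then (10) gives $x_s\le2\epsilon$ at the first index $s$ of that group. By (8) and (9), this has probability at most $(4\epsilon/(1+\rho+j\epsilon))^{k/2}$. Comparison with an integral gives
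$$\sum_{j\ge0}\Big(\frac4{\theta^{-1}+j}\Big)^{k/2}\le(4\theta)^{k/2-1}\Big(4\theta+\frac8{k-2}\Big)\le9(4\theta)^{k/2-1}.\qquad∎$$

*Part (i).* Take $\rho=0$. The claim for other densities follows by absolute continuity.

*Part (ii).* For $j\ge2$, take $\rho=2^{j+1}$ and $\epsilon=2^{j+1}/j^3$. The probabilities in Lemma B.1 are at most $18j^{-3/2}$, so almost surely only finitely many of these events occur. For all large $t$, choosing $j$ with $2^j\le S_t<2^{j+1}$ gives
$$x_t>2^{j+1}/j^3\ge S_t/(\log_2S_t)^3.$$
The null sets of $\mu_1$ are exactly the Lebesgue null sets.

*Part (iii).* Let $E$ be the set of points of $K$ whose orbits never return to $K$. Let $h(v)$ be the probability of ever visiting $K$ when $u_0\sim\mu_v$. By (ii), almost every orbit that visits $K$ has a last visit. Hence
$$h(v_0)=\sum_{t\ge0}\mu_{v_t}(E).$$
The number $d_k=\mu_\epsilon(K)>0$ depends only on $k$. Taking $v_0=\epsilon$ and using $\eta\le\epsilon$, we get
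$$d_k\le h(\epsilon)\le\pi^{-k}|E|\sum_{t\ge0}(\epsilon+2t\eta)^{-k/2}\le2\pi^{-k}|E|\,\epsilon^{1-k/2}/\eta.$$
For $v_0=1$, we have $v_t\le1+3t\eta$. Therefore
$$h(1)\ge e^{-k}\pi^{-k}|E|\,\frac{2}{3(k-2)\eta}\ge\frac{e^{-k}d_k}{3(k-2)}\,\epsilon^{k/2-1}.\qquad∎$$

### B.5. Proofs of Corollary 4.2 and Theorem 4.3

*Corollary 4.2.* Split $U$ and $V$ into blocks $U_j,V_j$ of $q$ columns. The equations $Y^\top U_jw=0$ and $YV_jw=0$ impose at most $2\operatorname{rank}Y<q$ independent conditions. They therefore have a unit solution $w_j$. The pairs $(U_jw_j,V_jw_j)$ are three surplus modes, with $u_0=(\sqrt{s_1},\sqrt{s_2},\sqrt{s_3})$.

The orbit $(u_t)$ does not depend on $Y$. By Lemma B.1, $\delta=2\inf_t\|u_t\|^2$ is positive for almost every $s$. ∎

*Theorem 4.3. Step 1: A fixed time.* By Lemma 3.4, the set of $u_0$ with $x_s\le1-\delta/2$ has the same volume as the ball $\{\|u\|^2\le k(1-\delta/2)\}$. Among sets of a given volume, the centered ball has the largest Gaussian measure. The Chernoff bound $\mathbb P(\chi_k^2\le(1-a)k)\le e^{-ka^2/4}$ therefore gives
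$$\mathbb P(x_s\le1-\delta/2)\le e^{-k\delta^2/16}\qquad\text{for every }s.$$

*Step 2: Times with $2S_t<35$.* Divide $[0,35)$ into at most $71/\delta$ intervals of length at most $\delta/2$. Group the indices according to the interval containing $2S_t$. If $x_t\le1-\delta$, then (10) gives $x_s\le1-\delta/2$ at the first index $s$ of its group. These times contribute at most $(71/\delta)e^{-k\delta^2/16}$.

*Step 3: Later times.* The ratio of the standard normal density to the standard Cauchy density is at most $\sqrt{2\pi/e}<\sqrt3$. Lemma B.1 with $\rho=35$ and $\epsilon=1$ bounds the remaining probability by
$$3^{k/2}\cdot9\cdot9^{1-k/2}\le81e^{-k/2}.$$
Adding the two contributions proves the bound. For matched starts, $\Gamma_0/(2k)\to1$ in probability, which gives the last assertion. ∎

### B.6. Proof of Theorem 4.4

We need a sharp hitting estimate for varying steps, and a lemma that removes the dependence on the initial density.

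**Lemma B.2 (Hitting probability).** *Let $k=2$ and $u_0\sim\mu_v$. Let $h$ be the probability of visiting $K$ by time $T$, and put*
$$\bar\eta=\max_{t<T}\eta_t,\qquad\Lambda=\log(v/\epsilon),\qquad\ell=\log(1+2S_T/v).$$
*Consider any sequence of instances with $\Lambda\to\infty$.*

*(a) If $\log(1+\bar\eta/\epsilon)=o(\Lambda)$, then $h\le\frac{\ell}{\ell+\Lambda}+o(1)$.*

*(b) If $\bar\eta=O(\epsilon)$, then $h=\frac{\ell}{\ell+\Lambda}+o(1)$.*

*Proof.* Divide $u$ by $\sqrt v$, and divide $\epsilon$ and all steps by $v$. We may then assume $v=1$. In both cases, $\epsilon\to0$ and $\bar\eta\to0$. Put $\theta_t=1+2S_t$, so that $\theta_T=e^\ell$.

*Step 1: Last-exit decomposition.* Let $K_t$ be the set of points of $K$ whose orbit, started at time $t$, avoids $K$ at times $t+1,\dots,T$. Put $e_t=|K_t|/\pi^2$.

Start an orbit at time $j$ with law $\mu_a$, and let $h(j,a)$ be the probability that it visits $K$ by time $T$. This event is the disjoint union of the events $\{u_t\in K_t\}$ for $j\le t\le T$. By (8) and (9),
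$$e^{-(2\epsilon+\bar\eta)/a}F(j,a)\le h(j,a)\le F(j,a),\qquad F(j,a)=\sum_{t=j}^T\frac{e_t}{a+\theta_t-\theta_j}.\tag{11}$$
In particular, $h=(1+o(1))\sum_te_t/\theta_t$. We determine this sum by averaging (11) over the starting time.

*Step 2: The averaging weight.* For $s\ge\frac12$, define
$$\psi(s)=\frac{\Lambda}{(\Lambda+\log s)^2},\qquad w(s)=\frac{\psi(s)}s.$$
Then $\int_1^\theta w=\log\theta/(\Lambda+\log\theta)$ and $\int_{1/2}^1w=O(1/\Lambda)$. We claim that if $\log(1/a)\sim\Lambda$, then
$$\int_{1/2}^\theta\frac{w(s)\,ds}{a+\theta-s}=\frac{1+o(1)}\theta\qquad\text{uniformly in }\theta\ge1.\tag{12}$$
By partial fractions, $a+\theta$ times the left side equals
$$\int_{1/2}^\theta w(s)\,ds+\int_{1/2}^\theta\frac{\psi(s)\,ds}{a+\theta-s}.$$
In the second integral, the range $s\le\theta/2$ contributes at most $\psi(\frac12)\log2=O(1/\Lambda)$. On $[\theta/2,\theta]$, we have $\psi(s)=(1+O(1/\Lambda))\psi(\theta)$, and
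$$\int_{\theta/2}^\theta\frac{ds}{a+\theta-s}=\log\Big(1+\frac\theta{2a}\Big)=(1+o(1))(\Lambda+\log\theta).$$
The two integrals thus sum to $\frac{\log\theta}{\Lambda+\log\theta}+\frac\Lambda{\Lambda+\log\theta}+o(1)=1+o(1)$. Since $a\to0$, this proves (12).

For $s\le\theta_T$, let $j(s)$ be the least index with $\theta_{j(s)}\ge s$. Note that $j(s)\le t$ exactly when $s\le\theta_t$.

*Step 3: Upper bound.* Take $a=\Lambda(\epsilon+\bar\eta)$, so that $\log(1/a)\sim\Lambda$. Since $h(j,a)\le1$, (11) gives $F(j,a)\le e^{2/\Lambda}$ for all $j$. Using $\theta_{j(s)}\ge s$ and (12),
$$e^{2/\Lambda}\int_{1/2}^{\theta_T}w\ \ge\int_{1/2}^{\theta_T}w(s)F(j(s),a)\,ds\ \ge\sum_te_t\int_{1/2}^{\theta_t}\frac{w(s)\,ds}{a+\theta_t-s}=(1+o(1))h.$$
The left side is $\ell/(\ell+\Lambda)+o(1)$. This proves (a).

*Step 4: Lower bound.* Suppose $\bar\eta=O(\epsilon)$, and take $a=\epsilon/\sqrt\Lambda$. Uniformly in $j$,
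$$F(j,a)\ge h(j,a)\ge\mu_a(K)=1-o(1).$$
Integrating against $w$ over $[1,\theta_T]$ gives
$$(1-o(1))\frac\ell{\ell+\Lambda}\le\sum_te_t\int_1^{\theta_t}\frac{w(s)\,ds}{a+\theta_t-\theta_{j(s)}}.$$
For $s\ge1$, we have $\theta_{j(s)}\le s+2\bar\eta$. Split each integral at $\theta'=\theta_t-2\bar\eta$.

- The part below $\theta'$, if nonempty, has denominator at least $a+\theta'-s$. By (12), it is at most $(1+o(1))/\theta_t$.
- The remaining part has length at most $2\bar\eta$, denominator at least $a$, and $w(s)\le2/(\Lambda\theta_t)$. It is therefore $O(\Lambda^{-1/2})/\theta_t$.

So the right side is at most $(1+o(1))h$. Together with (a), this proves (b). ∎

**Lemma B.3 (Loss of memory).** *Let $k\ge1$, let $u_0$ have a fixed density, and define $v_t$ by (5) with $v_0=1$. Consider a sequence of schedules and times $t_0<t_1$ such that*
$$\bar\eta:=\max_{t_0\le t<t_1}\eta_t\to0,\qquad(S_{t_1}-S_{t_0})/v_{t_0}\to\infty.$$
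*Then the total variation distance between the law of $u_{t_1}$ and $\mu_{v_{t_1}}$ tends to zero.*

*Proof. Step 1: Cauchy initial laws.* Fix $z_0\in\mathbb H$, let $z_{t+1}=z_t-\eta_t/z_t$, and put $D=S_{t_1}-S_{t_0}$. By the Schwarz–Pick lemma, holomorphic self-maps of $\mathbb H$ do not increase hyperbolic distance. So $z_t$ stays within a fixed hyperbolic distance of $i\sqrt{v_t}$, and $|z_{t_0}|^2=O(v_{t_0})=o(D)$.

Squaring the recursion and summing gives
$$z_{t_1}^2=z_{t_0}^2-2D+\sum_{t_0\le t<t_1}\eta_t^2/z_t^2.$$
The sum has modulus at most $\bar\eta D/(\operatorname{Im}z_0)^2=o(D)$. Hence $z_{t_1}/\sqrt{2D}\to i$. This also applies to $z_0=i$, so $z_{t_1}/\sqrt{v_{t_1}}\to i$.

By rescaling and Scheffé's lemma, the total variation distance between $\mathsf C(z_{t_1})$ and $\mathsf C(i\sqrt{v_{t_1}})$ tends to zero. The lemma therefore holds when $u_0$ has independent Cauchy coordinates with any fixed locations and scales.

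*Step 2: General densities.* These product densities span a dense subspace of $L^1(\mathbb R^k)$. Indeed, a bounded function that annihilates them has zero convolution with the approximate identity $(\mu_v)_{v>0}$, and so vanishes almost everywhere.

Approximate the density of $u_0$ within $\delta$ in $L^1$ by a finite linear combination of them. Its coefficients sum to within $\delta$ of one. Push-forward does not increase the $L^1$ norm. By Step 1, the limit superior of the $L^1$ distance at time $t_1$ is therefore at most $2\delta$. Since $\delta$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 4.4.* Here $\Gamma_t=4x_t$, so take $\epsilon=CT^{-\gamma}/4$. All schedules in the theorem are non-increasing. In Steps 1–4, we assume $u_0\sim\mu_1$.

*Step 1: Large steps rarely succeed.* Let $t_0$ be the first $t<T$ with $\eta_t\le\epsilon\log^2T$, or $T$ if there is none. For $t\le t_0$, we have $v_t\ge1+2t\epsilon\log^2T$. By (9), the probability of visiting $K$ by time $t_0$ is at most
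$$2\epsilon+\sum_{t=1}^T\frac1{t\log^2T}=o(1).$$

*Step 2: The general upper bound.* If $t_0<T$, restart at $t_0$, where the law is $\mu_{v_{t_0}}$ with $v_{t_0}\ge1$. The remaining steps are at most $\epsilon\log^2T$. Lemma B.2(a) applies, with
$$\Lambda\ge(\gamma+o(1))\log T,\qquad\ell\le(1-\gamma+o(1))\log T.$$
Hence $\limsup p_T\le1-\gamma$.

*Step 3: Fixed steps.* Let $\eta_t=cT^{-\kappa}$ with $\gamma\le\kappa<1$. Lemma B.2(b) applies from time $0$, with $\Lambda\sim\gamma\log T$ and $\ell\sim(1-\kappa)\log T$. Thus
$$p_T\to\frac{1-\kappa}{1-\kappa+\gamma}.$$
The choice $\kappa=\frac12$ gives (i), and $\kappa=\gamma$ completes (iii).

*Step 4: Decaying steps.* Here (5) gives $v_t=2S_t+O(\log t)\sim4c\sqrt t$. Let $\gamma<\frac12$. Restarting at any time $T^{2\gamma+o(1)}$ gives
$$\Lambda\sim2\gamma\log T,\qquad\ell\sim(\tfrac12-\gamma)\log T,\qquad\frac\ell{\ell+\Lambda}\to\frac{1-2\gamma}{1+2\gamma}.$$
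The time $t_0$ has this form, so Step 1 and Lemma B.2(a) give the upper bound. The time $\lceil\epsilon^{-2}\rceil$ also has this form, and all later steps are $O(\epsilon)$. Lemma B.2(b) then gives the lower bound. The case $\gamma=\frac12$ follows by monotonicity in $\gamma$.

*Step 5: General densities.* Let $t_1$ be the first $t\in[t_0,T]$ with $S_t-S_{t_0}\ge v_{t_0}\log T$, or $T$ if there is none. On $[t_0,t_1]$, Lemma B.2(a) applies with $\ell=O(\log\log T)$. Together with Step 1, this shows that a visit by time $t_1$ has probability $o(1)$ under $\mu_1$. By absolute continuity, the same holds under the given initial law.

For those $T$ with $t_1=T$, both success probabilities are therefore $o(1)$. For the other $T$, Lemma B.3 shows that the two laws of $u_{t_1}$ differ by $o(1)$ in total variation, and later visits depend only on $u_{t_1}$. In either case, $p_T$ differs by $o(1)$ from its value under $\mu_1$. ∎

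### B.7. Proof of Theorem 4.5

*Part (i).* If $u_t^2>\eta$, then (4) gives $0<u_{t+1}^2<u_t^2-\eta$. When $T\eta\ge u_0^2$, this cannot hold for all $t\le T$. Hence $\Gamma_t=2u_t^2\le2\eta$ for some $t\le T$.

*Part (ii).* Apply Lemma B.3 with $t_1=T$. Take $t_0=0$ for the constant schedule. For the decaying schedule, take $t_0=\lfloor\sqrt T\rfloor$, so that $v_{t_0}=O(T^{1/4})$ while $S_T-S_{t_0}$ has order $\sqrt T$. In both cases,
$$0\le v_T-1-2S_T\le\sum_{t<T}\eta_t^2=o(S_T).$$
Thus $v_T\sim2S_T$, and the claim follows. ∎

### B.8. Proofs of Propositions 5.1 and 5.2

*Proposition 5.1.* Suppose the surplus singular values are not all equal. Let $s>s'$ be the two largest distinct values, and choose $\eta=\sqrt{ss'}$. No surplus singular value equals $\eta$, so the rank is preserved. By (4), both $s$ and $s'$ are sent to $(\sqrt s-\sqrt{s'})^2$.

After at most $k-1$ such steps, all values equal some $s>0$. A final step gives $\Gamma=2k(s-\eta)^2/s$. This is at most $\epsilon$ for $\eta\ne s$ close enough to $s$. ∎

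*Proposition 5.2.* The computation in Appendix B.2 now gives $u_+=\alpha u-\beta/u$. This is a Boole map followed by a dilation, so it sends $\mu_v$ to $\mu_{v_+}$ with
$$v_+=(\alpha\sqrt v+\beta/\sqrt v)^2.$$
For factor-wise decay, $v=1/\lambda$ is a fixed point at every step size. For split decay, $v_+\ge(1-2\lambda\eta)v+2\eta$, so the inequality $v\ge1/\lambda$ is preserved. In both cases, (9) gives $\mathbb P(x_t\le\epsilon)\le(2\lambda\epsilon)^{r/2}$ for every $t$. A union bound over $t\le T$ completes the proof. ∎
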